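\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\maxload}{L_{max}}
\newcommand{\ceil}[1]{\lceil#1\rceil}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Bounding the Load of the $m$-way Jagged Heuristic\\
on Positive Matrices by Counting Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix of workloads can be spread over $m$ processors by cutting it
into $P<m$ stripes and cutting each stripe into rectangles. The
heuristic {\tt JAG-M-HEUR} of Saule, Ba\c{s} and \c{C}ataly\"urek does
so with more rectangles in the heavier stripes. They proved that, on an
$n_1\times n_2$ matrix whose entries are positive and within a factor
$\Delta$ of one another, its approximation ratio is at most
$\frac{m}{m-P}+\frac{m\Delta}{Pn_2}+\frac{\Delta^2m}{n_1n_2}$. We give
a simpler, self-contained proof of this theorem, based on counting the
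rows of a stripe. It needs no estimate of the number of processors in
a stripe, and it slightly sharpens the last term. We also correct the
formula for the real value of $P$ that minimizes the bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A step of a parallel simulation ends only when the busiest processor
has finished. When the work is attached to the cells of a grid, it is
convenient to give each processor a rectangle of cells, and one wants
the heaviest rectangle to be light. Finding the best partition into
arbitrary rectangles is NP-hard~\cite{Khanna98}, which motivates
restricted shapes and fast heuristics.

This paper is about jagged partitions, in which the rows are grouped
into stripes and every stripe is then divided on its own. Saule,
Ba\c{s} and \c{C}ataly\"urek~\cite{Saule-IPDPS,Saule} introduced the
$m$-way variant, where the stripes may receive different numbers of
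processors, together with the heuristic {\tt JAG-M-HEUR}. Their main
theorem~\cite[Theorem~3]{Saule} bounds its approximation ratio on
matrices with positive entries.

Our proof of that theorem follows one quantity, the height of a
stripe. A stripe cannot be very heavy, so it has few rows, so each of
its columns is light. A light column is all that a rectangle has to
carry beyond a target load, and this target is the same in all
stripes. For matrices with positive entries and fewer stripes than
processors, we obtain:
\begin{itemize}
\item The full guarantee of~\cite{Saule} for {\tt JAG-M-HEUR}, with a
  slightly sharper last term and for every way of breaking ties
  (Theorem~\ref{th:main}). The proof relies on no outside result.
\item The real number of stripes that minimizes the bound
  of~\cite{Saule} (Theorem~\ref{th:bestp}). This corrects the formula
  in~\cite[Theorem~4]{Saule}.
\end{itemize}

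The closest work is the proof in~\cite{Saule}, which tightens a bound
from~\cite{Saule-IPDPS} and is the only earlier proof we know. We keep
its plan of comparing each optimal one dimensional partition with an
explicit one, and we list the differences after
Theorem~\ref{th:main}. The explicit partition, obtained by rounding
prefix sums, is also not ours; see Miguet and Pierson~\cite{Miguet97}.
Among later works, Deveci et al.~\cite{Deveci16} develop a parallel
multidimensional jagged partitioner. Chougule et al.~\cite{Chougule26}
prove an additive balance guarantee for cutting a sparse tensor
computation at equally spaced costs, but their parts are lexicographic
ranges and need not be rectangles.

Section~\ref{sec:model} fixes the notation and proves the one
dimensional fact that we use. Section~\ref{sec:algo} recalls the
algorithms and analyzes them, and Section~\ref{sec:ccl} concludes.

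\section{Model and Preliminaries}
\label{sec:model}

\subsection{Problem Definition}

The input is a number $m$ of processors and a matrix $A$ of positive
real numbers with $n_1$ rows and $n_2$ columns. The load $L(X)$ of a
set $X$ of cells is the sum of its entries. We write
\[
W=\sum_{i,j}A[i][j],\qquad \Delta=\frac{\max A}{\min A},
\]
where $\max A$ and $\min A$ are the largest and smallest entries. A
solution partitions the cells into at most $m$ rectangles, and its
cost $\maxload$ is the largest load of a rectangle. The optimal cost
$\maxload^*$ is at least $W/m$ and at least $\max A$. An algorithm is
a $\rho$-approximation if it always achieves
$\maxload\le\rho\maxload^*$. The load imbalance of a solution is
$\maxload/(W/m)-1$.

\subsection{The One Dimensional Variant}

An optimal partition of an array on $k$ processors splits it into at
most $k$ intervals and minimizes the largest load of an interval. Fast
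algorithms for this problem are compared in~\cite{Pinar04}. If the
array has at least $k$ elements, asking for exactly $k$ nonempty
intervals gives the same optimum, since splitting an interval never
raises the cost.

The following lemma is the classical prefix sum
bound~\cite{Miguet97,Pinar04}. We state it for a prescribed target
load instead of a prescribed number of intervals.

\begin{lemma}
\label{lem:cut}
For every $t>0$, an array of positive numbers with sum $w$, none
larger than $c$, can be split into at most $\ceil{w/t}$ intervals of
load at most $t+c$.
\end{lemma}

\begin{proof}
Let $s_i$ be the sum of the first $i$ elements, and give element $i$
the label $\ceil{s_i/t}\in\{1,\dots,\ceil{w/t}\}$. Labels never
decrease, so the elements sharing a label form an interval
$\{i,\dots,j\}$. Its first element is at most $c$, and the others sum
to $s_j-s_i<t$.
\end{proof}

\section{Algorithms}
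\label{sec:algo}

A stripe is a block of consecutive rows. A jagged partition divides
the matrix into stripes, and each stripe into blocks of consecutive
columns.

\subsection{$m$-way Jagged Partitions}

The heuristic {\tt JAG-M-HEUR}~\cite{Saule} takes an integer $P$ with
$1\le P<m$ and proceeds in three steps.
\begin{enumerate}
\item It forms the stripes from an optimal partition of the array of
  row loads on $P$ processors.
\item It gives $\ceil{(m-P)L(S)/W}$ processors to each stripe $S$.
  This uses at most $(m-P)+P=m$ processors. Each remaining processor
  goes in turn to a stripe with the largest load per processor.
\item In each stripe, it optimally partitions the array of column
  loads on the processors of that stripe.
\end{enumerate}

\begin{theorem}
\label{th:main}
If all entries of $A$ are positive and $1\le P<m$, every output of
{\tt JAG-M-HEUR} satisfies
\[
\maxload\;\le\;\frac{W}{m-P}+\frac{\Delta W}{Pn_2}+\Delta^2\min A .
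\]
In particular $\maxload\le\rho\,W/m$, and the heuristic is a
$\rho$-approximation, for
\[
\rho=\frac{m}{m-P}+\frac{m\Delta}{Pn_2}+\frac{\Delta^2m}{n_1n_2}.
\]
\end{theorem}

\begin{proof}
Take $\min A$ as the unit of load, so that all entries lie in
$[1,\Delta]$. Let $S$ be a stripe of the output and $h$ its number of
rows.

Every row has load between $n_2$ and $\Delta n_2$. Step~1 does at
least as well as Lemma~\ref{lem:cut} with $t=W/P$, so
\begin{equation}
\label{eq:height}
hn_2\;\le\;L(S)\;\le\;W/P+\Delta n_2 .
\end{equation}

Every column of $S$ has load at most $\Delta h$. With $t=W/(m-P)$,
Lemma~\ref{lem:cut} asks for $\ceil{L(S)/t}$ processors, which is
exactly the number that Step~2 first gives to $S$. Step~3 does at
least as well, so every rectangle in $S$ has load at most
\[
\frac{W}{m-P}+\Delta h
\;\overset{\eqref{eq:height}}{\le}\;
\frac{W}{m-P}+\frac{\Delta W}{Pn_2}+\Delta^2 .
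\]
This is the first claim. The second follows from $W\ge n_1n_2$ and
$\maxload^*\ge W/m$.
\end{proof}

The second claim is Theorem~3 of~\cite{Saule}, and it includes the
bound $\rho-1$ on the load imbalance. The condition $P<m$ is implicit
there, and the condition $P<n_1$ stated there is not needed. The first
claim says a little more. Since
$\Delta^2\min A=\Delta\max A\le\Delta\maxload^*$, the last term of the
approximation ratio can be lowered to
$\min\{\Delta,\Delta^2m/(n_1n_2)\}$. All these bounds carry over to
{\tt JAG-M-HEUR-PROBE}~\cite{Saule}, which finds the best partition
with the same stripes.

The proof in~\cite{Saule} starts from the case $t=w/k$ of
Lemma~\ref{lem:cut}, the bound of the {\tt DirectCut} heuristic. It
then takes three further steps, which the argument above avoids.
\begin{itemize}
\item It converts that bound into a multiplicative one,
  $\frac wk(1+\Delta\frac kn)$ for an array of length $n$, and applies
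  this to two projections of $A$, using the fact that they inherit the
  ratio $\Delta$. Here a row or a column is bounded by counting its
  cells.
\item It bounds the number $Q_S$ of processors of a stripe from below
  and from above, and then inserts the bound on the stripe load into
  the upper estimate. Here the target $W/(m-P)$ is common to all
  stripes, as the divisor is common to all states in Adams's
  apportionment method~\cite{Balinski82}. The ceiling in the algorithm
  is then the ceiling in the lemma, and there is nothing to estimate.
\item It combines the estimates on $L(S)$ and $Q_S$ in a computation
  left to the reader. (That computation can be done by multiplying out
  first, and then needs only the lower estimate on $Q_S$.) Here the
  three terms appear after one substitution for $h$.
\end{itemize}

We next turn to the choice of $P$.

\begin{theorem}
\label{th:bestp}
As a function of a real variable $P\in(0,m)$, the bound $\rho$ of
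Theorem~\ref{th:main} has its unique minimum at
$P=m/(1+\sqrt{n_2/\Delta})$, where it equals
$(1+\sqrt{\Delta/n_2})^2+\frac{\Delta^2m}{n_1n_2}$.
\end{theorem}

\begin{proof}
Put $d=\sqrt{\Delta/n_2}$ and $u=P/(m-P)>0$. The first two terms of
$\rho$ sum to
\[
(1+u)+d^2\Bigl(1+\frac1u\Bigr)=(1+d)^2+\frac{(u-d)^2}{u},
\]
and the third does not depend on $P$. The minimum is therefore reached
exactly when $u=d$, that is, when $P=m/(1+1/d)$.
\end{proof}

Theorem~4 of~\cite{Saule} gives the minimizer as
$(\sqrt{\Delta^2(m^2-1)-n_2}-\Delta m)/(n_2-\Delta)$, which is not a
positive real number when $n_2>\Delta$. The quadratic equation derived
there is correct, and the value in Theorem~\ref{th:bestp} solves it.
This value minimizes the upper bound; we do not claim that it gives
the best partition of a particular matrix.

\subsection{$P\times Q$-way Jagged Partitions}

The older heuristic {\tt JAG-PQ-HEUR}~\cite{Ujaldon96,Pinar97} takes
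$m=PQ$ and replaces Step~2 by giving $Q$ processors to every stripe.
Its guarantee on positive matrices~\cite[Theorem~1]{Saule} comes from
the same count. Keep $\min A$ as the unit of load and apply
Lemma~\ref{lem:cut} to the columns of $S$ with $t=L(S)/Q$.
By~\eqref{eq:height} and $n_2\le W/n_1$, every rectangle in $S$ has
load at most
\[
\frac{L(S)}{Q}+\Delta h
\;\le\;\Bigl(\frac WP+\Delta n_2\Bigr)
       \Bigl(\frac1Q+\frac{\Delta}{n_2}\Bigr)
\;\le\;\frac Wm\Bigl(1+\frac{\Delta P}{n_1}\Bigr)
               \Bigl(1+\frac{\Delta Q}{n_2}\Bigr).
\]

\section{Conclusion}
\label{sec:ccl}

On a positive matrix and with $P<m$, the guarantee of {\tt JAG-M-HEUR}
comes down to two facts. A rectangle exceeds the common target
$W/(m-P)$ by no more than the heaviest column of its stripe, and the
height of a stripe is limited by its load. The second fact depends on
a positive lower bound for the entries. Like the original analysis,
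ours therefore gives no ratio for matrices that contain zeros.

\end{document}
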